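\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\etwo}{\mathbf{e}_2}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{On the Decidability of Uniformization by Iterated Negation of Real and Hyperbolic-Valued Distributions}}
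\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generated negator applies one order-reversing function to every entry of a probability distribution on $n$ outcomes and then normalizes. We ask when its iterates carry every distribution to the uniform one. For real distributions with $n\le3$ and hyperbolic-valued distributions with $n=2$, we prove that a continuous generator has this property exactly when double negation fixes no non-uniform distribution. For piecewise linear generators with rational coefficients, an algorithm can check this criterion. In every other case, that is, for each fixed $n\ge4$ in the real setting and each fixed $n\ge3$ in the hyperbolic setting, we prove that the property is undecidable for such generators. In these cases there are also negators that fail to uniformize although all their periodic distributions are uniform. On three outcomes, therefore, the real problem is decidable and the hyperbolic one is not.
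\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 94A17; 03D35; 37B25; 37E30; 30G35.

\section{Introduction}

Yager \cite{Yager} defined the negation of a distribution $(p_1,\dots,p_n)$ by $p_j\mapsto(1-p_j)/(n-1)$. For $n>2$, repeating this operation leads to the uniform distribution, where entropy is maximal. The same convergence has since become a standard test for a proposed negation. Batyrshin \cite{Batyrshin} established it for linear negators, and Klein \cite{Klein} and Bruno and Vaccaro \cite{BV} quantified the accompanying loss of information. Nonlinear negations of Tsallis and exponential type were studied in \cite{Zhang,Wu}. These examples belong to the family of generated negators of \cite{Generating}, in which $p_j$ is replaced by $\varphi(p_j)/\sum_i\varphi(p_i)$ for a non-increasing function $\varphi$.

Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{Source} extended generated negators to the hyperbolic-valued probabilities of \cite{Alpay}. For $n>2$ they proved convergence to the uniform distribution under a comparison condition with Yager's negator, which holds for concave component-wise generators vanishing at $1$. They also gave a numerical example in which convergence fails, and they asked which larger classes of generators behave well and which uncertainty measures increase under negation. The sequel \cite{Sequel} adds fixed-point results and decay estimates based on Lipschitz bounds. To our knowledge, the available conditions for convergence of general generated negators are only sufficient. There is a second question behind \cite{Source}. Its convergence proof treats each idempotent component separately, so it leaves open how far hyperbolic iteration can depart from real iteration.

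In this paper we determine, for each $n$ and in both settings, whether the generators with convergent iterates admit an effective characterization. For real distributions with $n\le3$ and hyperbolic-valued distributions with $n=2$, they do: a continuous generator uniformizes every distribution exactly when double negation has no non-uniform fixed point (Theorem~\ref{thm:criterion}). For real distributions with $n\ge4$ and hyperbolic-valued distributions with $n\ge3$, they do not. No algorithm recognizes the uniformizing generators, even among positive, continuous, piecewise linear generators with rational coefficients (Theorem~\ref{thm:main}). For the same generators, it is undecidable whether negation strictly increases some continuous uncertainty measure. The case $n=3$ separates the two theories.

The positive result is an analogue of Coppel's theorem for interval maps \cite{Coppel}. Its proof for $n=3$ combines Brouwer's theory of plane homeomorphisms with invariant rays, an idea used in \cite{AGG,ACL}. The closest precedent for the negative result is the theorem of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps. From them we take the strategy of reducing from the immortality problem and disposing of unwanted orbits along an extra direction. We also use Moore's planar coding of machines \cite{Moore} and a theorem of Kari and Ollinger \cite{KO}. Those constructions prescribe the interaction between coordinates freely. A negator applies the \emph{same monotone function} to every entry, and its entries interact only through the normalizing sum. Our main work is to compute under this restriction while controlling every orbit.

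The paper is organized as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:criterion} proves the criterion. Section~\ref{sec:clocks} constructs negators whose only non-uniform recurrence, up to permutations, is one long cycle. Section~\ref{sec:undecidable} makes a Turing machine advance by one step at each turn of this cycle.

\section{Generated negators and absorbing sets}\label{sec:prelim}

\subsection{Generated negators}

We identify a hyperbolic number $z=z^{(1)}\eone+z^{(2)}\etwo\in\D$ with the pair of its idempotent components. The letter $\A$ stands for $\R$ (with $d=1$) or $\D$ (with $d=2$), so that $\A=\R^d$. Real numbers lie on the diagonal. Arithmetic, the order $\preceq$, maxima, minima and positive parts $z_+$ are component-wise. We write $z\ll z'$ for strict inequality in every component, and $\|\cdot\|$ for the maximum norm.

For $n\ge2$, let $\Prob_\R(n)$ be the probability simplex. Let $\Prob_\D(n)$ consist of the $n$-tuples in $[0,1]^2$ whose sum, the total mass, is $1$, $\eone$ or $\etwo$. A component is \emph{active} if its entries sum to $1$. The uniform distribution of mass $s$ is $(s/n,\dots,s/n)$, and $\Uni$ denotes the set of uniform distributions.

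\begin{definition}
A \emph{generator} is a continuous order-reversing map $\Phi:[0,1]^d\to[0,\infty)^d$ such that $\sum_i\Phi^{(\ell)}(p_i)>0$ whenever $\ell$ is an active component of $P=(p_1,\dots,p_n)\in\Prob_\A(n)$. Its negator $\Neg=\Neg_\Phi$ is given in each active component by
\[
\Neg(P)^{(\ell)}_j=\frac{\Phi^{(\ell)}(p_j)}{\sum_i\Phi^{(\ell)}(p_i)},
\]
and inactive components remain zero. We call $\Phi$ \emph{uniformizing} if $\Neg^m(P)$ converges to a uniform distribution for every $P\in\Prob_\A(n)$.
\end{definition}

For $\A=\D$ these are the continuous admissible generators of \cite{Source}. A generator is uniformizing exactly when, along every orbit, the Shannon entropy of each active component tends to $\log n$.

A continuous map is \emph{rational piecewise linear} (RPL) if its domain is a finite union of rational polyhedra, on each of which it is affine with rational coefficients. Let $\Gen=\Gen(\A,n)$ be the set of RPL generators $\Phi\gg0$ that are constant near each entry of a uniform distribution. Their negators map a neighborhood of $\Uni$ onto $\Uni$. Hence, by compactness,
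\begin{equation}\label{eq:finite}
\Phi\in\Gen\text{ is uniformizing}\iff \Neg^m(\Prob_\A(n))=\Uni\text{ for some }m.
\end{equation}
We shall use Tarski's theorem \cite{Tarski} that the truth of a first-order sentence about the ordered field $\R$ is decidable.

\subsection{Absorbing sets}

We need a way to confine all orbits that survives small perturbations. Let $f$ be a continuous self-map of a compact metric space $X$. An \emph{$\eps$-orbit} is a sequence $(x_m)_{m\ge0}$ with $\dist(x_{m+1},f(x_m))\le\eps$.

\begin{definition}
A closed set $C\subseteq X$ is \emph{absorbing} if, for each neighborhood $O$ of $C$, there is $\eps>0$ such that every $\eps$-orbit lies in $O$ from some time on.
\end{definition}

The following facts belong to Conley's theory of chain recurrence \cite{Conley}. We include a proof in the form required here.

\begin{lemma}\label{lem:absorb}
Let $C$ be absorbing for $f$.
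\begin{enumerate}[label=\textup{(\alph*)}]
\item The sets $f(C)$ and $f^{-1}(C)$ are absorbing, and so is the intersection of two absorbing sets.
\item Each closed neighborhood of $C$ is absorbing for all continuous maps sufficiently close to $f$.
\item Let $V$ be continuous on $C\cup f(C)$, with $V\circ f\le V$ on $C$. If $V$ takes finitely many values on $C'=\{x\in C: V(f(x))=V(x)\}$, then $C'$ is absorbing.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition and compactness. For (c), extend $V$ continuously to $X$ and take an open set $O'\supseteq C'$. For some $\gamma>0$ we have $V\circ f\le V-3\gamma$ on $C\setminus O'$. Choose finitely many levels outside $V(C')$ so that each subinterval of $[\min V,\max V]$ of length $\gamma$ contains one. For each level $l$ we have $V\circ f<l$ on $C\cap\{V\le l\}$. By compactness there are a neighborhood $O$ of $C$ and $\eps>0$ such that, whenever $x\in O$ and $\dist(y,f(x))\le\eps$,
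\[
V(x)\le l\ \Rightarrow\ V(y)\le l\quad\text{for each level }l,\qquad x\notin O'\ \Rightarrow\ V(y)\le V(x)-2\gamma .
\]
Once an $\eps$-orbit stays in $O$, the number of levels strictly below $V$ never increases, and it drops at each visit outside $O'$. There are thus only finitely many such visits.
\end{proof}

\section{Uniformization and two-cycles}\label{sec:criterion}

A non-uniform distribution fixed by double negation is an evident obstruction to uniformization. On few outcomes it is the only one.

We use Brouwer's lemma \cite[Proposition~1.3]{Franks}. If an orientation-preserving homeomorphism $f$ of the plane has no fixed point, and an open disc $D$ satisfies $f(D)\cap D=\emptyset$, then $f^k(D)\cap D=\emptyset$ for all $k\ge1$. The lemma also holds when $f$ is only a continuous orientation-preserving injection. Indeed, the direct limit of $\R^2\xrightarrow{f}\R^2\xrightarrow{f}\cdots$ is a simply connected non-compact surface, hence a plane, and $f$ extends to a homeomorphism of it without fixed points.

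\begin{theorem}\label{thm:criterion}
Let $\A=\R$ and $n\le3$, or let $\A=\D$ and $n=2$. A (continuous) generator is uniformizing if and only if every solution of $\Neg^2(P)=P$ is uniform.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Let $n=2$ and fix the total mass $s$. A distribution is determined by its first entry $z$, with $0\preceq z\preceq s$. In the active components $\Neg$ becomes $f(z)=\Phi(z)/(\Phi(z)+\Phi(s-z))$, which reverses order. Thus $f^{2m}(0)$ increases and $f^{2m}(s)$ decreases. Both limits are fixed by $f^2$, so both equal $s/2$. Every $f^{2m}(z)$ lies between these two sequences.

Now let $\A=\R$ and $n=3$. Write $\varphi$ for the generator and $U$ for the uniform distribution. Extend $\varphi$ to $\R$ by constants. Then $\Neg$ is defined on the whole plane $\sum_jx_j=1$, since its denominator is at least $\varphi(1/3)>0$. The map $F=\Neg^2$ sends the sector $T=\{x_1\ge x_2\ge x_3\}$ into itself, and does the same for each of the two boundary rays. By symmetry it suffices to study orbits in $T$.

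On each ray, $F$ is bounded and fixes only the endpoint $U$. It therefore moves every other point of the ray strictly closer to $U$. Let $\Omega$ be the set of limit points of an $F$-orbit. It is compact and $F(\Omega)=\Omega$. If $\Omega\subseteq\partial T$, then a point of $\Omega$ farthest from $U$ can have a preimage in $\Omega$ only if it is $U$. In that case $\Omega=\{U\}$.

Suppose that $\Omega$ contains an interior point of $T$. A small open disc $D$ about this point satisfies
\begin{equation}\label{eq:disc}
F(\overline D)\cap\overline D=\emptyset,\qquad F^k(D)\cap D\ne\emptyset\quad\text{for some }k\ge1 .
\end{equation}
We approximate $F$ by injective maps. Let $\chi:\R\to(-1,1)$ be strictly decreasing and $1$-Lipschitz, with $\chi(1/3)=0$. Put $\varphi_\eps=\max(\varphi,\eps)+\eps\chi$, let $\Neg_\eps$ be its negator, and let $F_\eps=\Neg_\eps^2$. Then $F_\eps\to F$ uniformly.

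The map $\Neg_\eps$ is injective. If $x$ and $x'$ have the same image and their denominators satisfy $Z\le Z'$, then $x_j\ge x_j'$ for all $j$, so $x=x'$. Since $F_\eps$ fixes $U$ and maps each boundary ray into itself, it embeds the interior of $T$ into itself and preserves orientation.

It remains to avoid new fixed points. Let $\mu(r)>0$ be the infimum of $\|F(x)-x\|$ over $x\in T$ with $\|x-U\|\ge r$. The maps $\Neg$ and $\Neg_\eps$, $\eps\le1$, fix $U$ and have a common modulus of continuity $\varpi$ that does not depend on $\chi$. Put $\kappa(r)=\max_{|t-1/3|\le r}|\chi(t)|$. For small $\eps$ and small $r=\|x-U\|$,
\[
\|F_\eps(x)-F(x)\|\le M\kappa(\varpi(r))+\varpi(M\kappa(r)),
\]
where $M$ depends only on $\varphi$. Choose $\chi$ so flat at $1/3$ that this bound is less than $\mu(r)$ for all small $r>0$. Together with uniform convergence, this shows that $U$ is the only fixed point of $F_\eps$ in $T$ when $\eps$ is small. But \eqref{eq:disc} persists for $F_\eps$, which contradicts Brouwer's lemma on the interior of $T$.
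\end{proof}

\section{Negators with a single long cycle}\label{sec:clocks}

Unless stated otherwise, from now on either $\A=\R$ and $n\ge4$, or $\A=\D$ and $n=3$. We group the indices into \emph{classes}, numbered from left to right:
\[
\{1\},\{2\},\{3,\dots,n-1\},\{n\}\quad(\A=\R),\qquad\qquad\{1\},\{2\},\{3\}\quad(\A=\D).
\]
A family indexed by $j$ is \emph{class-constant} if it is constant on each class. We set $s_j=1$ for $j<n$ and $s_n=-1$.

\subsection{Local forms and clocks}

Let $P^t$, $t\in\mathbb Z/k$, be a class-constant periodic orbit of $\Phi\in\Gen$, with mass $1$ and even period $k$. Put $Z_t=\sum_j\Phi(P^t_j)$. The \emph{local forms} of a generator along this orbit are the order-preserving maps $h^t_j$ defined for small $z\in\A$ by
\[
\Phi\bigl(P^t_j+(-1)^tz\bigr)=Z_t\bigl(P^{t+1}_j-(-1)^th^t_j(z)\bigr).
\]
We keep the same $P^t$ and $Z_t$ in this formula when $\Phi$ is perturbed. Write a distribution near $P^t$ as $P^t+(-1)^tv$, where $\sum_jv_j=0$. Then negation becomes
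\begin{equation}\label{eq:local}
v\longmapsto\pi_t(h^t(v)),\qquad h^t(v)=(h^t_j(v_j))_j,\qquad
\pi_t(y)=\frac{y-P^{t+1}\sum_jy_j}{1-(-1)^t\sum_jy_j}.
\end{equation}

Our modifications use a monotone version of McShane's extension formula \cite{McShane}. Let $h_j$ be order-preserving, and let the \emph{slope} $\Lambda\in\A$ exceed its Lipschitz constant in every component. For a compact set $E\subset\A$, the \emph{envelope} of $h_j$ on $E$ is
\begin{equation}\label{eq:envelope}
h_j^E(z)=s_j\max_{e\in E}\Bigl(s_jh_j(e)-\Lambda\,\bigl\|(s_j(e-z))_+\bigr\|\Bigr).
\end{equation}
It preserves order, agrees with $h_j$ on $E$, and satisfies $s_j(h_j-h_j^E)\succeq0$. It is RPL when $E$ is a finite union of rational boxes, possibly degenerate, and $h_j|_E$ is RPL. The envelope of the zero map on $\{0\}$ is called the \emph{corner}. Envelopes converge uniformly to the corner as $E$ and $h_j(E)$ shrink to $0$.

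\begin{definition}
The \emph{nodes} of the orbit are the points $P^t_j$, one for each $t$ and each class, together with the entries of the uniform distributions. A \emph{clock} is a generator $\Phi\in\Gen$ with a rational orbit as above such that:
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item the nodes are distinct, and $\Phi(z')\ll\Phi(z)$ whenever $z\preceq z'$ are different nodes;
\item near $0$, each $h^t_j$ is the corner of some slope $\Lambda_t\gg2$;
\item the uniform distributions and the permutations of the $P^t$ form an absorbing set.
\end{enumerate}
\end{definition}

Given a clock and a rational $\rho>0$, put $B_t=\{P^t+(-1)^tv:\|v\|\le\rho\}$. Let $B$ be the union of all permuted copies of these sets. We call $\rho$ a \emph{window radius} if (C2) and the constancy of $\Phi$ near the uniform entries hold throughout the closed $\rho$-balls about the nodes, and
\begin{enumerate}[label=\textup{(W\arabic*)}]
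\item these balls are disjoint, and $\Phi(z')\ll\Phi(z)$ whenever $z\preceq z'$ lie in different balls;
\item the sets $B_t\cup\Neg(B_{t-1})$, their distinct permuted copies, and the closed $\rho$-neighborhood of $\Uni$ are pairwise disjoint.
\end{enumerate}
Every small $\rho$ is a window radius. By (W2), an orbit that stays in $B$ visits the $B_t$ in cyclic order, up to one fixed permutation. The next lemma allows us to alter a clock independently at each time.

\begin{lemma}\label{lem:glue}
Let $\rho$ be a window radius of a clock. Let $\tilde h^t_j$ be class-constant, order-preserving RPL maps on $\{\|z\|\le\rho\}$ that are uniformly close enough to the corners. Then they are the local forms of a generator $\tilde\Phi\in\Gen$ which satisfies \textup{(W1)} and \textup{(W2)}, and for which $\Uni\cup B$ is absorbing.
\end{lemma}

\begin{proof}
Let $Y\subset[0,1]^d$ be the union of the balls. Define $\Psi$ on $Y$ by the new local forms, keeping $\Psi=\Phi$ near the uniform entries. Let $\eps$ be a rational upper bound for $\|\Psi-\Phi\|$ on $Y$. If $\eps$ is small, then (W1) holds for $\Psi$.

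For a large integer $L$ we have $\Psi(z)\preceq\Psi(y)+L\|(y-z)_+\|$ for all $y,z\in Y$. Within one ball this follows by passing through $\min(y,z)$. For different balls it follows from (W1) and compactness. Hence
\[
\Psi^*(z)=\min_{y\in Y}\bigl(\Psi(y)+L\|(y-z)_+\|\bigr)
\]
is an order-reversing RPL extension of $\Psi$. So is $\tilde\Phi=\min(\Phi+\eps,\max(\Phi-\eps,\Psi^*))$, which is within $\eps$ of $\Phi$. For small $\eps$ it is positive and satisfies (W2). By Lemma~\ref{lem:absorb}(b), the union $C$ of $B$ and the closed $\rho$-neighborhood of $\Uni$ is absorbing for $\tilde\Phi$. So is $C\cap\Neg_{\tilde\Phi}(C)$, which is contained in $\Uni\cup B$.
\end{proof}

\subsection{A clock of period two}

The first clock comes from a generator that never increases the ratio of the largest entry to the smallest one.

\begin{proposition}\label{prop:base}
There is a clock of period two whose orbit $P^0=p$, $P^1=q$ has real entries, with $Z_0=Z_1=1$. From class to class, $p$ strictly decreases and $q$ strictly increases. The smallest entry of $p$ and $q$ is $p_n$, and all corners have one real slope $\Lambda>4/p_n$.
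\end{proposition}

\begin{proof}
We first construct a real generator $\varphi$ for any $n\ge3$. Choose rationals $a>b>1$ such that different multisets of $n-2$ elements of $S=\{1/a,1/b,1,b,a\}$ have different sums. This excludes only finitely many curves in the $(a,b)$-plane. For a small rational $\eps>0$, put
\[
p_2=\eps a,\qquad p_j=\eps b\quad(2<j<n),\qquad q_j=\eps^2/p_j\quad(1<j<n).
\]
Determine the other entries by $\sum_jp_j=\sum_jq_j=1$ and $p_n/p_1=q_1/q_n=\eps/(2na)$. Then
\[
c:=p_1q_1=p_nq_n\sim\frac{\eps}{2na},\qquad 1<\theta:=\frac{q_n}{p_1}=\frac{q_1}{p_n}=1+O(\eps).
\]
Prescribe $\varphi$ by the following table, whose first row increases and whose second row decreases:
\[
\begin{array}{c|cccccccccc}
t&p_n&q_1&\eps/a&\eps/b&\eps&\eps b&\eps a&2na\eps&p_1&q_n\\\hline
\varphi(t)&q_n&p_1&\eps a&\eps b&\eps&\eps/b&\eps/a&nc&q_1&p_n
\end{array}
\]
Between consecutive points, $\varphi$ has one constant piece and one piece of slope $-\Lambda$, where $\Lambda$ is a large integer. The steep piece comes first to the left of $\eps$, and last to the right of $\eps$. Outside $[p_n,q_n]$, $\varphi$ is constant. Then $\varphi\in\Gen$, its negator exchanges $p$ and $q$, and (C1) and (C2) hold. We prove (C3) in two stages.

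\emph{The extreme entries.} The function $t\varphi(t)$ strictly increases on the constant pieces and strictly decreases on the steep ones. From the table, $t\varphi(t)\le c$ for $t<1/n$, with equality only at $p_n$ and $q_1$. Likewise $t\varphi(t)\ge c$ for $t>1/n$, with equality only at $p_1$ and $q_n$. A non-uniform distribution $x$ therefore satisfies
\begin{equation}\label{eq:ratio}
\frac{\min\Neg(x)}{\max\Neg(x)}=\frac{\varphi(x_{\max})}{\varphi(x_{\min})}\ge\frac{x_{\min}}{x_{\max}},
\end{equation}
with equality exactly when $x_{\min}\in\{p_n,q_1\}$ and $x_{\max}\in\{p_1,q_n\}$. By Lemma~\ref{lem:absorb}(c), the distributions giving equality, together with the uniform one, form an absorbing set $C_1$. The set $C_2=C_1\cap\Neg(C_1)\cap\Neg^{-1}(C_1)$ is then absorbing too.

\emph{The inner entries.} Call \emph{inner} the entries left after deleting one largest and one smallest entry. For non-uniform $x\in C_1$ their sum is at most $na\eps$, so $\varphi$ is at least $\eps/a$ at each of them. If also $\Neg(x)\in C_1$, the denominator $Z=\varphi(x_{\min})/\max\Neg(x)$ is at most $\theta<2$. Hence the inner entries of a non-uniform $x\in C_2$ lie in $[\eps/(2a),na\eps]$. On this interval $t^*=\eps^2/\varphi(t)$ lies between $t$ and $\eps$, and $t^*=t$ only for $t\in\eps S$.

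For non-uniform $x\in C_1$ put
\[
\mu(x)=\sqrt{\frac{x_{\max}x_{\min}}{c}},\qquad u_j(x)=\log\frac{x_j}{\eps\mu(x)},\qquad V(x)=\sum_{j\text{ inner}}\max\bigl(|u_j(x)|,\log\theta\bigr),
\]
and put $V=0$ at the uniform distribution. Note that $|\log\mu|\le\frac12\log\theta$. For non-uniform $x\in C_2$ we have $\mu(\Neg(x))=1/(Z\mu(x))$, and so
\[
-u_j(\Neg(x))=\log\frac{x_j^*}{\eps\mu(x)}.
\]
For inner $j$ this number lies between $u_j(x)$ and $-\log\mu(x)$. Thus $V(\Neg(x))\le V(x)$. Equality requires each inner entry to satisfy $x_j\in\eps S$ or $|u_j(x)|\le\log\theta$. So $V$ takes finitely many values on the equality set, and this set is absorbing.

Let $x$ be a non-uniform point of the equality set, with $x_{\max}=p_1$. Its inner entries, divided by $\eps$, are within $O(\eps)$ of $S$. Since $q_1-p_n=O(\eps^2)$, their sum is $a+(n-3)b+O(\eps)$. By the choice of $a$ and $b$, for small $\eps$ one of them is near $a$ and the others are near $b$. None is near $1$, so these values are attained exactly, and $x$ is a permutation of $p$. In the same way, $x_{\max}=q_n$ forces a permutation of $q$. This proves (C3).

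\emph{The hyperbolic case.} For $n=3$ let $\Phi(z)=\varphi(\operatorname{median}(z^{(1)},z^{(2)},\eps))$, a real number. It equals $\varphi(\min_\ell z^{(\ell)})$ near the real nodes above $\eps$, and $\varphi(\max_\ell z^{(\ell)})$ near those below $\eps$. This gives (C2). Near $\mathbf e_\ell/3$ it is the constant $\eps$. The only other nodes comparable with $\mathbf e_\ell/3$ are $1/3$, $p_1$ and $q_3$, where $\Phi\ll\eps$. This gives (C1).

By Lemma~\ref{lem:absorb}(a), the real distributions and those of mass $\eone$ or $\etwo$ form an absorbing set, since it contains the image of $\Neg$. In the latter two cases the active component is negated by $t\mapsto\varphi(\min(t,\eps))$. Either the image is uniform, or the largest weight is $\varphi(x_{\min})$ and the smallest is $\eps>\varphi(x_{\max})$. By \eqref{eq:ratio}, $x_{\min}/x_{\max}$ then increases strictly unless $x$ is uniform. The two stages above now give (C3).
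\end{proof}

We fix this clock. Let $\hat p$ and $\hat q$ be the vectors of class sums of $p$ and $q$. The ratios $\hat p_i/\hat q_i$ are distinct, and none equals $1$.

\subsection{Clocks of large period}

Normalization acts differently at $p$ and at $q$. We use this difference to produce a rotation. For $t\in\mathbb Z/2$, let $\Pi_ty=y-P^{t+1}\sum_jy_j$ be the linear part of $\pi_t$.

\begin{lemma}\label{lem:rotation}
For every large $m$ there are class-constant linear maps $\bar h^0_j,\bar h^1_j:\R^d\to\R^d$ of norm less than $\Lambda/2$, lower triangular with positive entries on and below the diagonal, with the following property. Put $J_t=\Pi_t\bar h^t$, acting on the vectors with $\sum_jv_j=0$. There are a real linear form $\psi$ with class-constant coefficients, and a class-constant sequence $\bar v^{t+1}=J_t\bar v^t$, $t\in\mathbb Z/2m$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
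\item $\psi J_1J_0=\psi$ and $\psi(\bar v^0)=0$;
\item in both $\psi\Pi_1y$ and $\psi J_1\Pi_0y$, the coefficient of each $y_j^{(\ell)}$ has sign $s_j$;
\item for each $j$, the first components of the $\bar v_j^t$ with $t$ of a given parity are distinct;
\item if $t_1,\dots,t_n$ are even and not all equal, then $\sum_j\bar v_j^{t_j}\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each component write $v_j=P^t_j(u_j-\langle P^t,u\rangle)$, where $u\in\R^n$ is taken modulo constants. In the first component take the slopes $\alpha_jq_j/p_j$ at time $0$ and $\beta_jp_j/q_j$ at time $1$, with $\alpha$ and $\beta$ class-constant and near $1$. Then $J_0$ and $J_1$ become
\[
(A_0u)_j=\alpha_j(u_j-\langle p,u\rangle),\qquad(A_1u)_j=\beta_j(u_j-\langle q,u\rangle).
\]
Put $R=A_1A_0$. Let $H$ be the space of class-constant vectors modulo constants. Let $\omega=e^{2\pi\mathrm i/m}$.

\emph{Choice of an eigenvector.} Let $w$ be a generic complex class-constant vector, with values $w_i$ on the classes. Generic means outside a countable union of proper real algebraic sets, so $w$ can be chosen in any non-empty open set. Put $w_p=\langle p,w\rangle$ and $w_q=\langle q,w\rangle$, and write
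\[
w_i=w_p+(w_q-w_p)(\xi_i+\mathrm i\eta_i).
\]
The only constraints on the real vectors $\xi$ and $\eta$ are $\langle\hat p,\xi\rangle=0$, $\langle\hat q,\xi\rangle=1$ and $\langle\hat p,\eta\rangle=\langle\hat q,\eta\rangle=0$. All $2\times2$ minors of $(\hat p,\hat q)$ are non-zero, so generically every $\eta_i\ne0$. The derivative of $(\alpha,\beta)\mapsto Rw$ at $\alpha=\beta=1$ is, modulo constants,
\begin{equation}\label{eq:derivative}
(\dot\alpha,\dot\beta)\longmapsto\bigl(\dot\alpha_i(w_i-w_p)+\dot\beta_i(w_i-w_q)\bigr)_i.
\end{equation}
It maps onto $H\otimes\C$ because every $\eta_i\ne0$.

\emph{The real case.} Here $\dim H=3$. The derivative of $\det R|_H$ is $\sum_i[\dot\alpha_i(1-\hat p_i)+\dot\beta_i(1-\hat q_i)]$. The choice $\dot\alpha_i=(1-\xi_i)/\eta_i$, $\dot\beta_i=\xi_i/\eta_i$ makes \eqref{eq:derivative} a constant vector. It gives the derivative of the determinant the value
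\[
\sum_{i=1}^4\frac{1-(1-\xi_i)\hat p_i-\xi_i\hat q_i}{\eta_i}.
\]
On the plane of allowed $\eta$, the four coordinates are pairwise non-proportional. No numerator vanishes for all allowed $\xi$. The sum is therefore generically non-zero, and $(\alpha,\beta)\mapsto(Rw,\det R|_H)$ is a submersion. For large $m$ we can solve $Rw=\omega w$ and $\det R|_H=1$, with $\alpha,\beta\to1$ as $m\to\infty$.

Choose $w$ with $w_4$ inside the triangle $w_1w_2w_3$. There is then a class-constant form $\lambda$, with signs $s_j$, that annihilates $w$ and the constants. Its kernel in $H$ is spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$, and $R$ has determinant $1$ on this plane. Hence $\lambda R=\lambda$ on $H$. The vectors supported on the third class with zero sum form an $R$-invariant complement of $H$, on which $\lambda$ vanishes. Thus $\lambda R=\lambda$ everywhere. Put $\psi(v)=\lambda(u)$.

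\emph{The hyperbolic case.} Here $\dim H=2$. Define forms $\lambda$ and $\lambda^*$ on $H$ by $\lambda(w)=1$ and $\lambda^*(w)=-\mathrm i$. Any two independent forms arise in this way, so we may choose $w$ such that both have signs $(+,+,-)$. Solve $Rw=\omega w$ with $\alpha,\beta\to1$. With $\tau=\pi/m$, set
\[
\bar h^0_j=\frac{q_j}{p_j}\begin{pmatrix}\alpha_j&0\\ \tau&1\end{pmatrix},\qquad
\bar h^1_j=\frac{p_j}{q_j}\begin{pmatrix}\beta_j&0\\ \tau&1\end{pmatrix}.
\]
If $u$ and $u'$ describe the two components, then $J_1J_0(u,u')=(Ru,\,u'+\tau(I+A_0)u)$. This map preserves
\[
\psi=\lambda(u)+\lambda'(u'),\qquad\lambda'=\tau^{-1}\lambda(I-R)(I+A_0)^{-1}.
\]
Since $(1-\omega)/\tau\to-2\mathrm i$ and $A_0\to I$, we have $\lambda'\to\lambda^*$. So $\lambda'$ has signs $s_j$ for large $m$. The vector $(w,\tau(I+A_0)w/(\omega-1))$ is an eigenvector with eigenvalue $\omega\ne1$, and $\psi$ therefore annihilates it.

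\emph{The orbit.} In both cases, let $\bar v^0$ correspond to the real part of $\zeta$ times the eigenvector, with $\zeta\in\C$ generic. Then (a) holds. So does (b), because $J_1$ tends to the identity in the coordinates $u$. Property (c) follows from $w_j\ne w_p$ and, for large $m$, $(A_0w)_j\ne\langle q,A_0w\rangle$.

For (d) it suffices that $\sum_jp_j(w_j-w_p)\omega_j\ne0$ for every non-constant tuple $(\omega_j)$ of roots of unity. This linear form in $w$ vanishes identically only if the $\omega_j$ have the same average over every class. One class is a singleton, so that average would have modulus $1$, and all the $\omega_j$ would be equal. Hence (d) holds for generic $w$.
\end{proof}

We now keep one orbit of this rotation and use envelopes to make $\psi$ decrease elsewhere.

\begin{proposition}\label{prop:clock}
For every large $m$ and every $\eta>0$, there is a clock of period $2m$ whose even points are within $\eta$ of $p$ and whose odd points are within $\eta$ of $q$.
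\end{proposition}

\begin{proof}
Fix $m$. We take a small window radius $\rho$ for the clock $(p,q)$, and then a much smaller rational $\delta>0$. The constants below depend on neither of them. Choose rational class-constant vectors
\[
y^t=\delta\bar h^t(\bar v^t)+O(\delta^2),\qquad\text{and put}\qquad v^{t+1}=\pi_t(y^t)=\delta\bar v^{t+1}+O(\delta^2).
\]
By (c), we can add to $\bar h^0_j$ and $\bar h^1_j$ functions of $z^{(1)}$, with Lipschitz constant $O(\delta)$, so that the resulting class-constant maps satisfy $h^t_j(v^t_j)=y^t_j$ for all $t$. They still preserve order. Similarly, adding to $\psi$ a function of $v_1^{(1)}$ with Lipschitz constant $O(\delta)$ gives a function $r_0$ that vanishes at $v^t$ for all even $t$. Put $r_1=r_0\circ\pi_1\circ h^1$.

Let $E^t_j=\{v_j^{t'}:t'\equiv t\bmod2\}$, and let $\tilde h^t_j$ be the envelope of $h^t_j$ on $E^t_j$ with slope $\Lambda$. These RPL maps tend to the corners as $\delta\to0$. Lemma~\ref{lem:glue} gives a generator $\tilde\Phi$ for which $\Uni\cup B$ is absorbing and $P^t+(-1)^tv^t$ is a periodic orbit.

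The last component of $h^t_j$ increases at a definite rate in each variable, and $\Lambda$ exceeds the Lipschitz constant of $h^t_j$ by a definite amount. Hence, for some $\kappa>0$,
\begin{equation}\label{eq:gap}
s_j\bigl(h^t_j(z)-h^t_j(e)\bigr)^{(\ell)}+\Lambda\|(s_j(e-z))_+\|\ \ge\
\begin{cases}\kappa\|z-e\|,&\ell=d,\\ \kappa|z^{(1)}-e^{(1)}|,&\ell=1.\end{cases}
\end{equation}
In particular, near a point of $E^t_j$ only that point contributes to \eqref{eq:envelope}. This gives (C2) for the new orbit, with slopes $\Lambda(1+O(\delta))$. Condition (C1) follows from (W1) for nodes in different balls. For nodes in one ball it follows from (c), since every component of $h^t_j$ strictly increases with $z^{(1)}$.

For (C3), put $D_t(v)=\sum_j\dist(v_j,E^t_j)$. On $\|y\|=O(\rho)$, the functions $r_0\circ\pi_1$ and $r_1\circ\pi_0$ differ from the linear forms in (b) by functions with Lipschitz constant $O(\rho+\delta)$. By \eqref{eq:gap}, there is $\kappa'>0$ such that, for $\|v\|\le\rho$ and $t\in\mathbb Z/2$,
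\begin{equation}\label{eq:drop}
r_{t+1}\bigl(\pi_t\tilde h^t(v)\bigr)\le r_{t+1}\bigl(\pi_th^t(v)\bigr)-\kappa'D_t(v).
\end{equation}
For $t=1$ the right side is $r_1(v)-\kappa'D_1(v)$.

For $t=0$, let $\Delta(v)$ be the distance from $v$ to the set of even $v^t$. By (a), the function $r_1\circ\pi_0\circ h^0-r_0$ has Lipschitz constant $O(\rho+\delta)$. It vanishes at the even $v^t$, so it is $O(\rho+\delta)\Delta(v)$. Moreover, $\Delta(v)=O(D_0(v))$. To see this, let $v_j^{t_j}$ be a point of $E^0_j$ nearest to $v_j$. If the $t_j$ are all equal, then $\Delta(v)\le D_0(v)$. Otherwise $\Delta(v)\le D_0(v)+O(\delta)$, while (d) shows that $D_0(v)\ge\|\sum_jv_j^{t_j}\|$ is at least a constant multiple of $\delta$. For small $\rho$ and $\delta$, the right side of \eqref{eq:drop} is therefore at most $r_0(v)-\frac12\kappa'D_0(v)$.

Using (W2), define $V$ as $r_t$ on $B_t\cup\Neg(B_{t-1})$, by symmetry on the permuted copies, and as $0$ on $\Uni$. Then $V\circ\Neg\le V$ on $\Uni\cup B$, and the equality set $C'$ is finite. Its points in $B_0$ are exactly the even points of the new orbit. By Lemma~\ref{lem:absorb}, $C'\cap\Neg(C')$ is absorbing. It consists of $\Uni$ and the permutations of the new orbit.
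\end{proof}

Clocks already show that Theorem~\ref{thm:criterion} cannot be extended, even for polynomial generators.

\begin{corollary}\label{cor:polynomial}
Let $\A=\R$ and $n\ge4$, or let $\A=\D$ and $n\ge3$. For every $k_0$ there is a polynomial generator with no non-uniform periodic distribution of period at most $k_0$, for which a non-empty open set of distributions does not converge to $\Uni$.
\end{corollary}

\begin{proof}
Take a clock of period $k>k_0$. Use Lemma~\ref{lem:glue} to replace its corners by the envelopes of the zero map on a small ball about $0$. Every non-uniform periodic orbit then lies in $B$, so its period is a multiple of $k$. Also, a neighborhood of each $P^t$ is mapped to the single point $P^{t+1}$.

The Bernstein polynomials of this generator are positive and order-reversing, and they converge to it uniformly. Their derivatives tend to $0$ uniformly near the uniform entries. For large degree, their negators contract a fixed neighborhood of each uniform distribution. By compactness they have no point of period at most $k_0$ outside these neighborhoods, and they map a small neighborhood of the orbit into itself. For $\A=\D$ and $n\ge4$, apply the real polynomial in each component.
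\end{proof}

\section{Undecidability of uniformization}\label{sec:undecidable}

\subsection{Machines as maps of the plane}

We consider deterministic Turing machines with two kinds of instruction. One kind reads the scanned symbol, rewrites it and changes the state. The other moves the head one cell and changes the state, without reading. A configuration consists of a state and an arbitrary bi-infinite tape, seen from the head. A machine is \emph{reversible} if its partial map on configurations is injective. It is \emph{immortal} if it runs forever from some configuration. Kari and Ollinger \cite{KO} proved that immortality of reversible machines is undecidable. We may assume that each machine has at least one instruction.

A \emph{hinge} is a map of $\R^2$ of the form
\[
\xi\longmapsto\xi+\gamma(\xi_i-b)_+\,e_{i'},\qquad i,i'\in\{1,2\},\quad\gamma,b\in\mathbb Q,
\]
where $e_1,e_2$ is the standard basis and $\gamma>-1$ if $i=i'$. The inverse of a hinge is a hinge, and every hinge is a composition of hinges with $|\gamma|$ as small as we wish. On a bounded set, each shear $\xi\mapsto\xi+f(\xi_i)e_{3-i}$ with $f$ RPL agrees with a composition of hinges. So does each increasing RPL change of one coordinate. To see this, alter the map to be the identity where $\xi_i$ is very negative, and remove its breakpoints one at a time.

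\begin{lemma}\label{lem:plane}
From a reversible machine one can compute a composition $T$ of hinges and non-empty finite unions of closed rational intervals $K_i\subset\operatorname{int}K_i'$, with $K_i'\subset[0,1]$ for $i=1,2$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if the machine is immortal, then some forward orbit of $T$ stays in $K_1\times K_2$;
\item if some forward orbit of $T$ stays in $K_1'\times K_2'$, then the machine is immortal.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the coding of \cite{Moore}. Number the states and tape symbols together from $1$ to $\nu$, and put $\kappa_a(x)=(x+2a-1)/(2\nu+1)$. For a word $w=a_1\cdots a_l$, let $\kappa_w=\kappa_{a_1}\circ\dots\circ\kappa_{a_l}$ and $I_w=\kappa_w[-\frac13,\frac43]$. Two such intervals are nested if one word is a prefix of the other, and are disjoint otherwise. An infinite word thus determines a point. We code a configuration by $(\xi_1,\xi_2)$. The first coordinate records the state, the scanned symbol and the tape to its right. The second records the tape to its left.

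Let $K_1'$ be the union of the $I_{sa}$ for which an instruction applies in state $s$ with scanned symbol $a$. Let $K_2'$ be the union of the $I_b$ over all tape symbols $b$. Define $K_1$ and $K_2$ in the same way from the intervals $\kappa_w[0,1]$. On $I_{sa}\times I_b$, a step of the machine is the coordinate-wise increasing affine map onto
\[
I_{s'a'}\times I_b,\qquad I_{s'}\times I_{ab},\qquad\text{or}\qquad I_{s'ba}\times I_\emptyset,
\]
for a rewriting, a right move or a left move respectively. By reversibility, the target rectangles are disjoint.

We extend this map to a composition of hinges. A horizontal shear translates the source rectangles so that their horizontal projections become disjoint. Two shears do the same for the targets. Indeed, a state entered by a move is entered by no other instruction. After a vertical shear that separates different states $s'$, the vertical projections of the targets are therefore equal or disjoint, and a horizontal shear finishes the separation. It remains to match two families of rectangles, each with disjoint horizontal projections. Separate the vertical projections of the first family by a vertical shear, and adjust all side lengths by increasing changes of each coordinate. Then correct the horizontal positions by a horizontal shear, and the vertical positions by a vertical shear. This defines $T$, and (a) is clear.

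A point of $K_1'\times K_2'$ determines a state and two maximal tape words, finite or infinite, through the intervals containing its coordinates. The map $T$ rewrites the beginnings of these words as the machine does. Choose a configuration that extends the words of the initial point in (b). By induction, its successors extend the words of the later points of the orbit. It therefore never halts.
\end{proof}

\subsection{Hinges as compositions of negations}

Let $W$ be the space of real vectors indexed by the classes and having zero sum, and let $e_i$ be the unit vector of class $i$. For a displacement $v$, let $x\in W$ be the vector of class sums of $v^{(1)}$. In particular, $x_1=v_1^{(1)}$ and $x_2=v_2^{(1)}$.

A \emph{step} at time $t$ of a clock is a class-constant family of RPL functions $g^t_j:\R\to\R$, affine for $j\ge3$. It acts on $v$ by \eqref{eq:local}, where $h^t_j$ applies $g^t_j$ to the first component and leaves the second one, if present, unchanged. The new value of $x$ then depends only on the old one. The \emph{size} of a step is the largest Lipschitz constant of the functions $g^t_j-\mathrm{id}$. The \emph{idle} step, with every $g^t_j=\mathrm{id}$, does not change $v$.

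\begin{lemma}\label{lem:hinge}
For every small $\sigma>0$ there are an even integer $L$ and numbers $\gamma_0,\eta>0$ with the following property. Take a clock within $\eta$ of $(p,q)$, a hinge $(i,i',\gamma,b)$ with $|\gamma|\le\gamma_0$, and a small rational $\delta>0$. Starting at any even time, there are $L$ consecutive steps, of total size at most $\sigma$ and with $|g^t_j(0)|\le(|b|+1)\delta$, whose composition acts for $\|v\|\le1$ by
\begin{equation}\label{eq:hinge}
x\longmapsto x+\gamma(x_i-\delta b)_+(e_{i'}-e_3).
\end{equation}
\end{lemma}

\begin{proof}
We use homogeneous vectors $(x,S)\in\widehat W=W\times\R$, representing $x/S$. For a vector $c$ and a form $f$, write $c\otimes f$ for the map $X\mapsto f(X)c$. Let $\hat P^t$ be the vector of class sums of the first component of $P^t$, and put $c_i^t=(e_i-\hat P^{t+1},(-1)^{t+1})$. By \eqref{eq:local}, the following steps are available.
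\begin{enumerate}[label=\textup{(\Alph*)}]
\item Affine functions with a common slope, whose constant terms sum to zero, give $I+u\otimes S$ up to a positive factor, for any small $u\in\widehat W$.
\item The function $(1+\tau)z$ on class $i$, with the identity elsewhere, gives $I+\tau c^t_i\otimes x_i$.
\item For $i\in\{1,2\}$, the function $z+\tau z_+$ on class $i$, with the identity elsewhere, gives $E(\tau c_i^t)$, where $E(c)X=X+(x_i(X))_+c$.
\end{enumerate}

\emph{Linear maps.} Let $G$ be the group of invertible linear maps of $\widehat W$ that fix $(0,1)$. Its Lie algebra is $\widehat W\otimes W^*$. At $(p,q)$, the vectors $c_i^t$ are $c_i^+=(e_i-\hat p,1)$ and $c_i^-=(e_i-\hat q,-1)$. Let $\mathfrak h$ be the Lie algebra generated by the $c_i^\pm\otimes x_i$, and let $Y=\{c:c\otimes W^*\subseteq\mathfrak h\}$. The difference $c_*=c_i^+-c_i^-=(\hat q-\hat p,2)$ does not depend on $i$, so $c_*\in Y$. The identity $[A,c\otimes f]=Ac\otimes f-c\otimes fA$ shows that $Y$ is invariant under $\mathfrak h$. Since
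\[
(c_i^+\otimes x_i)c_*=(\hat q_i-\hat p_i)c_i^+\ne0,
\]
the space $Y$ contains the basis $(c_i^+)$. Thus $\mathfrak h$ is the whole Lie algebra of $G$.

We apply the maximal rank argument of control theory \cite{Krener}. Among all finite products of maps $I+\tau c_i^\pm\otimes x_i$ with $\sum|\tau|<\sigma/100$, choose one at which the rank with respect to the parameters is largest. Nearby products form a submanifold of $G$. Each right-invariant field $c_i^\pm\otimes x_i$ is tangent to it, since otherwise one more factor would raise the rank. Their brackets are then tangent too, so the rank is $\dim G$. Append the inverse factors in reverse order, and insert idle steps to obtain the correct parities. We get a sequence of steps (B), of total size less than $3\sigma/100$, whose product is $I$ and depends submersively on the parameters. By the implicit function theorem, if $\eta$ is small, this sequence realizes every element of a fixed neighborhood of $I$ in $G$ along the given clock. So far the parameters are real.

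\emph{Rational parameters.} Let $A\in G$ be rational and close to $I$, and let $r=\dim W\le3$. Fix $A_0=I,A_1,\dots,A_r\in G$ close to $I$ such that the forms $SA_l$ are a basis of $\widehat W^*$. For instance, arrange that $SA_l=S+\eps x_l$. Realize $A$ by $r+1$ of the above sequences, with successive partial products $A_1,\dots,A_r,A$. Approximate all parameters by rationals. This gives rational partial products $\tilde A_l$ and a total product $\tilde A$, and the forms $S_l=S\tilde A_l$ are still a basis.

Reserve two idle steps at each $\tilde A_l$, and replace one of them by a step (A). The product becomes
\[
\tilde A\,(I+u_r\otimes S_r)\cdots(I+u_0\otimes S_0),
\]
where the $u_l$ are arbitrary small vectors. In the basis dual to $(S_l)$, the $l$-th factor moves only the $l$-th basis vector. We can therefore solve successively for $u_r,\dots,u_0$ so that the product is exactly $A$. The solution is rational, and it tends to $0$ as the approximation improves. The inserted steps can thus be given arbitrarily small sizes and constant terms.

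\emph{The hinge.} Translating before and after by steps (A), we may assume $b=0$. Put $w=(e_{i'}-e_3,0)$. Take two times of equal parity, with room for one realization of a linear map between them. Let $c$ and $c'$ be the corresponding vectors $c_i^t$, rescaled so that $x_i(c)=x_i(c')=1$. Fix a small rational $\tau>0$, depending only on $\sigma$, $p$ and $q$, and put
\[
c''=\frac{\tau c+\gamma w}{\tau+\gamma x_i(w)},\qquad\tau'=\frac{\tau+\gamma x_i(w)}{1-\tau},\qquad A=I+(c''-c')\otimes x_i .
\]
If $\gamma_0$ and $\eta$ are small, then $A\in G$ is close to $I$. Also $x_iA=x_i$ and $Ac'=c''$. Hence
\[
A\,E(\tau'c')\,A^{-1}E(-\tau c)=E(\tau'c'')E(-\tau c)=E\bigl((1-\tau)\tau'c''-\tau c\bigr)=E(\gamma w),
\]
which is \eqref{eq:hinge}. The number of steps is fixed, and their total size is less than $\sigma$. For small $\sigma$ and $\delta$, all denominators in \eqref{eq:local} stay positive when we start from $\|v\|\le1$.
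\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $\A\in\{\R,\D\}$ and $n\ge2$, and consider the problem of deciding whether a given RPL generator is uniformizing on $\Prob_\A(n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\A=\R$ and $n\le3$, or $\A=\D$ and $n=2$, the problem is decidable.
\item If $\A=\R$ and $n\ge4$, or $\A=\D$ and $n\ge3$, it is undecidable, even for generators in $\Gen(\A,n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:criterion} and Tarski's theorem. A real generator $\varphi$ is uniformizing exactly when $\varphi(z^{(1)})\eone+\varphi(z^{(2)})\etwo$ is. It therefore suffices to prove (ii) in the cases fixed in Section~\ref{sec:clocks}. From a reversible machine we construct a generator in $\Gen$ that is uniformizing exactly when the machine is not immortal.

Fix a small rational $\sigma$, depending only on $p$ and $q$. Take $L$ and small rational $\gamma_0$ and $\eta$ as in Lemma~\ref{lem:hinge}. None of these constants depends on the machine.

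\emph{The program.} Take $T$, $K_i$ and $K_i'$ from Lemma~\ref{lem:plane}. Choose integers $M$ and $\Gamma$ such that $T([-9,9]^2)\subseteq[-M,M]^2$ and
\begin{equation}\label{eq:test}
\Gamma\dist(\xi_i,K_i)\le M+1\ \Longrightarrow\ \xi_i\in K_i'.
\end{equation}
Let $S_i$ be a composition of hinges that equals $\xi\mapsto\xi-\Gamma\dist(\xi_i,K_i)e_{3-i}$ on $[-M,M]^2$. Starting at time $0$, the program performs, in this order,
\[
\text{start},\quad T,\quad S_1,\quad\text{test of entry }2,\quad S_1^{-1},\quad S_2,\quad\text{test of entry }1,\quad S_2^{-1}.
\]
The start and each test occupy two idle steps. Each map is split into hinges with $|\gamma|\le\gamma_0$, and each hinge occupies a block of $L$ steps. By Proposition~\ref{prop:clock}, choose a clock within $\eta$ of $(p,q)$ whose period exceeds the length of the program. All remaining steps are idle.

Take a small window radius $\rho$ and then a much smaller rational $\delta$. Realize the blocks by Lemma~\ref{lem:hinge}. They act on $\xi=(x_1,x_2)/\delta$ as the given hinges. Each non-idle step satisfies $\|\pi_th^t(v)\|\le2\|v\|+O(\delta)$. Hence there is an integer $c\ge9$, independent of $\delta$, such that
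\begin{equation}\label{eq:bound}
\text{starting from }\|v\|\le9\delta,\text{ the steps of one period keep }\|v\|\le c\delta .
\end{equation}
We require $c\delta\le\rho$.

\emph{The generator.} Define intervals $I^t_j$ as follows. At time $0$, let $I^0_j=[-2\delta,2\delta]$. At the first step of the test of entry $j$, let $I^t_j=[-\delta,c\delta]$ for that entry. In all other cases, let $I^t_j=[-c\delta,c\delta]$. Let $\tilde h^t_j$ be the envelope, with slope $\Lambda_t$, of the step $h^t_j$ on $I^t_j$ if $\A=\R$, and on $I^t_j\times\{0\}$ if $\A=\D$. These envelopes tend to the corners as $\delta\to0$. Lemma~\ref{lem:glue} gives a generator $\tilde\Phi\in\Gen$ for which every orbit either reaches $\Uni$ or eventually stays in $B$.

\emph{A non-increasing quantity.} If $\A=\D$, put $r_t(v)=-v_3^{(2)}$ for every $t$. If $\A=\R$, put $r_t(v)=-v_n$ outside the blocks and at their ends, and define $r_t$ inside a block by pulling this function back from the end of the block. Since \eqref{eq:hinge} preserves $x_4=v_n$, in both cases
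\[
r_t=r_{t+1}\circ\pi_t\circ h^t\qquad\text{for all }t.
\]
At $y=0$, the derivative of $-\pi_t(y)^{(d)}_n$ with respect to $y_j^{(d)}$ is $(P_n^{t+1})^{(d)}$ for $j<n$, and $(P_n^{t+1})^{(d)}-1$ for $j=n$. These numbers have signs $s_j$, and they are bounded away from $0$ in terms of $p$ and $q$. In the real case, $r_{t+1}(v)+v_n$ has Lipschitz constant $O(\sigma)$ once $\delta$ is small, because each block has total size at most $\sigma$. Thus, for small $\sigma$ and $\rho$, the function $r_{t+1}\circ\pi_t$ strictly increases in each $s_jy_j^{(d)}$ on the relevant range. It depends on no other variables. Consequently,
\begin{equation}\label{eq:monotone}
r_{t+1}\bigl(\pi_t\tilde h^t(v)\bigr)\le r_t(v)\qquad(\|v\|\le\rho),
\end{equation}
with equality exactly when the last components of $\tilde h^t(v)$ and $h^t(v)$ agree. We call such a transition \emph{tight}.

If $\A=\R$, tightness means that $v_j\in I^t_j$ for every $j$. If $\A=\D$ and $j<3$, then
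\[
\tilde h^t_j(z)^{(2)}=\Lambda_t^{(2)}\min\bigl(z^{(1)}-\min I^t_j,\ z^{(2)},\ 0\bigr),
\]
and the symmetric formula holds for $j=3$. Tightness then means that $v^{(2)}=0$, that $v_j^{(1)}\ge\min I^t_j$ for $j=1,2$, and that $v_3^{(1)}\le\max I^t_3$. In both cases a tight transition has the following property:
\begin{itemize}
\item[$(*)$] $v_j^{(1)}\ge\min I^t_j$ for $j=1,2$, and for every $j$ the number $\tilde h^t_j(v_j)^{(1)}$ is the value of $g^t_j$ at the point of $I^t_j$ nearest to $v_j^{(1)}$.
\end{itemize}

\emph{An immortal machine prevents uniformization.} Let the forward $T$-orbit of $\xi$ stay in $K_1\times K_2$. Start at time $0$ from the class-constant $v$ with
\[
x=\delta\xi_1(e_1-e_3)+\delta\xi_2(e_2-e_3),
\]
taking $v^{(2)}=0$ if $\A=\D$. Then $\|v\|\le2\delta$. The maps $S_i$ fix $T(\xi)$, so the tested entries are non-negative. By \eqref{eq:bound}, each $v_j^{(1)}$ lies in $I^t_j$ throughout the period, so the envelopes agree with the steps along the way. After one period, $v$ has the same form with $T(\xi)$ in place of $\xi$. The orbit therefore stays in $B$ forever.

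\emph{Failure of uniformization gives an immortal machine.} Suppose that $\tilde\Phi$ is not uniformizing. Up to a permutation, some orbit visits the $B_t$ cyclically forever. By \eqref{eq:monotone}, the values of $r_t$ along it converge. Take a limit point of this orbit in $B_0$. Its forward orbit stays in the $B_t$, and all its transitions are tight. We follow this new orbit.

By $(*)$, at time $0$ we have $\|\tilde h^0(v)\|\le2\delta$. The transition is the identity in the real case. In the hyperbolic case, \eqref{eq:local} bounds its result by $8\delta/(1-6\delta)\le9\delta$. In both cases $\|v\|\le9\delta$ at time $1$. By induction, the orbit now follows the steps of the program for the rest of the period. Indeed, \eqref{eq:bound} places each $v_j^{(1)}$ in $[-c\delta,c\delta]$, and $(*)$ supplies the lower bounds at the tests.

Let $\xi\in[-M,M]^2$ be the point reached after $T$. The two tests give $\xi_{3-i}-\Gamma\dist(\xi_i,K_i)\ge-1$ for $i=1,2$. By \eqref{eq:test}, $\xi\in K_1'\times K_2'\subset[0,1]^2$, and the period ends at this same point $\xi$. The next transition at time $0$ is then the identity in the hyperbolic case too, because $v^{(1)}=\delta(\xi_1,\xi_2,-\xi_1-\xi_2)$. The points reached at the ends of successive periods therefore form a $T$-orbit in $K_1'\times K_2'$. By Lemma~\ref{lem:plane}(b), the machine is immortal.

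\emph{Effectivity.} The clock, the numbers $\rho$, $\delta$ and $c$, the steps and $\tilde\Phi$ are all finite rational data. Apart from (C3), each property of them used above is a first-order statement about the reals. Condition (C3) was used only to confine the orbits of $\tilde\Phi$. For that it suffices to have $\eps>0$ such that $\|\Neg_{\tilde\Phi}-\Neg_\Phi\|\le\eps$ and every $\eps$-orbit of the clock $\Phi$ eventually stays within $\rho$ of the finite set $C$ in (C3).

This last property has a finite certificate of a standard kind \cite{KMV}. Let $L'$ be a rational Lipschitz constant of $\Neg_\Phi$. On a finite rational $\eps$-net of $\Prob_\A(n)$, draw an arrow $P\to Q$ when $\|\Neg_\Phi(P)-Q\|\le(L'+2)\eps$. Every $\eps$-orbit stays within $\eps$ of a path in this graph, and every infinite path eventually visits only vertices that lie on cycles. It is thus enough to check that all such vertices are within $\rho-\eps$ of $C$. Cycles are periodic $(L'+2)\eps$-orbits, so by (C3) this check succeeds for all small $\eps$.

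Suitable data, with a certificate, therefore exist and can be recognized by an algorithm. An exhaustive search computes $\tilde\Phi$ from the machine. The theorem of Kari and Ollinger completes the proof.
\end{proof}

The theorem also rules out the natural substitutes for a criterion.

\begin{corollary}\label{cor:consequences}
Let $\A=\R$ and $n\ge4$, or let $\A=\D$ and $n\ge3$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some $\Phi\in\Gen$ is not uniformizing, although all its periodic distributions are uniform.
\item For uniformizing $\Phi\in\Gen$, no computable function of the description of $\Phi$ bounds the least $m$ in \eqref{eq:finite}.
\item It is undecidable whether, for a given $\Phi\in\Gen$, there is a continuous function $H:\Prob_\A(n)\to\R$ with $H(\Neg(P))>H(P)$ for every non-uniform $P$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each $m$, Tarski's theorem decides whether $\Neg^m(\Prob_\A(n))=\Uni$, and whether $\Neg^m$ has a non-uniform fixed point. If (i) were false, running both tests for $m=1,2,\dots$ would decide uniformization. A computable bound in (ii) would decide it as well.

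For (iii), suppose that such a function $H$ exists. It is constant on the set of limit points of any orbit. That set is invariant, so it lies in $\Uni$, and $\Phi$ is uniformizing. Conversely, if \eqref{eq:finite} holds, take $H(P)=-\sum_{i<m}\dist(\Neg^i(P),\Uni)$. The property in (iii) is thus equivalent to uniformization.
\end{proof}

\section{Conclusions}

For rational piecewise linear generators, convergence of iterated negation to the uniform distribution is decidable on at most three real outcomes and on two hyperbolic outcomes. It is undecidable in every other case. In the decidable cases, a two-cycle is the only obstruction, and this holds for all continuous generators. In the other cases, even the absence of all non-uniform periodic distributions does not ensure convergence. Any algorithmically checkable sufficient condition, such as those of \cite{Source} applied to these generators, must then miss some uniformizing generator.

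The case $n=3$ gives a precise meaning to the thesis of \cite{Source} that hyperbolic negation is more than two copies of real negation. A component-wise hyperbolic generator on three outcomes inherits the criterion of Theorem~\ref{thm:criterion}. Undecidability appears when the idempotent components are allowed to interact.

The generators in our reduction are piecewise linear and have constant pieces. For polynomial generators with rational coefficients, Theorem~\ref{thm:criterion} still gives an algorithm in the small cases, and Corollary~\ref{cor:polynomial} shows that the two-cycle criterion fails in all the others. We do not know whether uniformization is decidable for polynomial generators in those cases.

\end{document}
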